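# The Optimal Superlinear Rate of Variable Metric Proximal Point Algorithms on Generic Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a strongly convex function can be minimized from evaluations of its Moreau envelope, when nothing is assumed about second derivatives and the linear part of the objective is generic. No method can guarantee an error below $k^{-(1/2+o(1))k}$ after $k$ evaluations, even in dimension one. A variable metric proximal point algorithm attains this rate for every closed strongly convex function, in every dimension, for almost every linear term. The optimal number of evaluations is therefore $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The QNing scheme of Lin, Mairal and Harchaoui, run with a safeguarded BFGS metric, achieves this complexity up to a factor that depends only on the dimension.

## 1 Introduction

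Many problems in statistics and signal processing take the form

$$\min_{x\in\mathbb R^d}\ \big\{f_c(x)\triangleq f(x)-\langle c,x\rangle\big\},\tag{1}$$

where $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex. The vector $c$, called the *tilt*, carries part of the data. We denote the solution by $x_c$. For example, the objective $\frac12\|Ax-b\|^2+\psi(x)$ has this form, up to a constant, with $c=A^\top b$. When $A$ has full column rank, a statement that holds for almost every tilt holds for almost every response $b$, whatever the convex penalty $\psi$.

The QNing algorithm of Lin, Mairal and Harchaoui [1] applies a quasi-Newton method to the Moreau envelope of the objective, and obtains its gradients by solving proximal sub-problems approximately. Its outer loop converges linearly [1, Proposition 2]. The authors ask whether this rate can be improved, and they identify two obstacles. Their analysis of unit steps [1, Lemma 8] needs an envelope with a Lipschitz Hessian, whereas the envelope need not be twice differentiable. Moreover, the accuracy required for superlinear convergence appears to make the inner loops too expensive [1, Section 6.1].

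For the worst tilt, the first obstacle is real, and no method converges superlinearly. We show that for almost every tilt both obstacles disappear, and we find how far the rate can then be improved.

1. **Lower bound.** For every method, there is a smooth, well-conditioned $f$ on which the error after $k$ evaluations is at least $k^{-(1/2+o(1))k}$ for almost every tilt. This holds for randomized methods and for methods that also receive higher derivatives (Proposition 1).
2. **Matching algorithm.** For every $f$ and almost every tilt, a randomized variable metric proximal point algorithm has error at most $k^{-(1/2-o(1))k}$ (Proposition 3 and Corollary 1).
3. **Consequences for QNing.** With a safeguarded BFGS metric and slowly increasing accuracy, QNing has error $k^{-\Omega(k)}$ for almost every tilt (Proposition 4). Its total cost is then asymptotically bounded by the cost of solving a single sub-problem to the final accuracy (Proposition 5).

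The exponent $1/2$ has a simple origin. Averaged at scale $2^{-j}$, the inverse Hessian of the envelope behaves like a bounded martingale in $j$. Over $n$ scales, its typical increment is thus at most of order $n^{-1/2}$, and this is roughly the factor by which a Newton-type step reduces the error. The lower bound uses a random function that spends this budget at every scale.

Section 2 reviews related work and fixes the model. Section 3 proves the lower bounds, Section 4 analyzes the algorithms, and Section 5 discusses the scope of the results.

## 2 Related work and preliminaries

### 2.1 Superlinear convergence of quasi-Newton methods

The classical theory rests on the criterion of Dennis and Moré [2] and on the potential function of Byrd and Nocedal [3], which we also use. Explicit rates of the form $(C/k)^{k/2}$ were obtained in [4, 5, 6] under Lipschitz-type conditions on the Hessian. Keeping the spectrum of the metric in a fixed interval, as we do for BFGS, is also part of the approach of [6]. More recently, qualitative superlinear convergence of a BFGS scheme was proved under a square-Dini condition [7], and the behavior of BFGS without second-order smoothness was studied in [8].

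Superlinear results for variable metric proximal point algorithms [9, 10, 11] likewise assume second-order regularity near the solution. Such regularity does not follow from Moreau smoothing [12]. We know of no earlier superlinear rate that applies to all strongly convex functions, and of no corresponding lower bound.

### 2.2 Generic problems and quantitative differentiation

For semi-algebraic objectives, almost every tilt gives a problem with a smooth local structure [13, 14]. For a general convex objective, the theorems of Rademacher and Alexandrov give a second-order expansion almost everywhere, but no rate for the remainder. What survives quantitatively is a square-summability estimate across scales, due to Dorronsoro [15]. Lemma 2 below is a Gaussian martingale form of that estimate, close to the heat flow version of Hytönen and Naor [16].

Linear lower bounds in the worst case go back to Nemirovski and Yudin [17]. Average-case zero finding has been studied under specific priors on the function. Convergence is at most linear for certain random increasing functions [18], and doubly exponential for sufficiently smooth Gaussian priors [19]. Our model is closer to smoothed analysis [20], since $f$ is arbitrary and only the tilt is random. Finally, reusing a finite-difference Jacobian over several steps is an old idea of Shamanskii [21]; see also [22].

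### 2.3 The Moreau envelope of a tilted function

Let $\kappa>0$ be the smoothing parameter and $q=(\mu+\kappa)/\mu$. Dividing the objective by $\kappa$, we assume from now on that $\kappa=1$. A *random tilt* is a standard Gaussian vector. Any other variance $\varsigma^2$ reduces to this case on replacing $f(x)$ by $\varsigma^{-2}f(\varsigma x)$.

The Moreau envelope is

$$F_c(x)=\min_w\Big\{h(w)\triangleq f_c(w)+\tfrac12\|w-x\|^2\Big\},$$

and $p(x)$ denotes the minimizer. The function $F_c$ is $1$-smooth and $1/q$-strongly convex, and it has the same minimizer and minimum value as $f_c$. It satisfies $\nabla F_c(x)=x-p(x)$ and

$$F_c(x)+\tfrac12\|\nabla F_c(x)\|^2\le f_c(x);\tag{2}$$

see [1, Proposition 1]. Since $p$ is a gradient step on $F_c$, we also have $\|p(x)-x_c\|\le(1-1/q)\|x-x_c\|$.

Let $f^*$ be the Fenchel conjugate of $f$, and put $Y(t)=\nabla f^*(t)+t$. The map $Y$ is Lipschitz, and almost everywhere its Jacobian is symmetric with $I\preceq DY\preceq qI$. We have $x_c=\nabla f^*(c)$. Moreover, $u=\nabla F_c(x)$ means that $x-u=\nabla f^*(c+u)$. Therefore

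$$\nabla F_c(x_c+v)=u\iff v=Y(c+u)-Y(c).\tag{3}$$

**Inexact evaluations.** An *evaluation at $x$ with accuracy* $\delta\le1/5$ finds a point $z$ such that

$$h(z)-\min h\le\tfrac{\delta^2}{2}\|z-x\|^2,\tag{4}$$

and returns $z$, $g=x-z$ and $F_a=h(z)$. The criterion of [1] is (4) with $\delta^2=1/18$. Strong convexity of $h$ gives

$$\|g-\nabla F_c(x)\|\le\delta\|g\|,\qquad \tfrac56\|\nabla F_c(x)\|\le\|g\|\le\tfrac54\|\nabla F_c(x)\|,\tag{5}$$

$$0\le F_a-F_c(x)\le\tfrac1{50}\|g\|^2,\qquad f_c(z)=F_a-\tfrac12\|g\|^2\le F_c(x).\tag{6}$$

Our algorithms use only such evaluations. Our lower bounds allow more.

**Definition 1 (Local method).** A local method makes queries $(x_k,\lambda_k)\in\mathbb R^d\times[0,1]$ for $k\ge1$. Each query is a measurable function of $c$, of a random seed and of the earlier answers. The answer consists of the point

$$z_k=\arg\min_w\big\{\lambda_kf_c(w)+\tfrac12\|w-x_k\|^2\big\}\qquad(z_k=x_k\text{ if }\lambda_k=0),$$

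the value $f(z_k)$, and all derivatives of $f$ that exist at $z_k$. The error is $\mathrm{err}_k=\min_{i\le k}\|x_i-x_c\|$.

The choice $\lambda_k=1$ is an exact evaluation of the envelope, and $\lambda_k=0$ is a call to the gradient and Hessian of $f$. A final output can be counted as one more query. The definition covers QNing with exact evaluations, whatever its metric, memory or line search. Some bound on $\lambda_k$ is necessary, since an infinite proximal step solves (1).

## 3 Lower bounds for local methods

It suffices to treat $d=1$. In higher dimension, we add $\frac\mu2$ times the squared norm of the remaining coordinates. The answers in those coordinates are known in advance, so any method can be simulated by a one-dimensional one.

### 3.1 The hard objectives

We construct the solution map $X=(f^*)'$ one scale at a time. The parameters are slopes $0\le\sigma_-<\sigma_0<\sigma_+$, amplitudes $a_j\in(0,1/2]$, and positive multiples $N_j$ of $6$. Put $\ell_0=1$ and $\ell_{j+1}=\ell_j/N_j$. Let $\mathcal D_j$ be the family of intervals $[i\ell_j,(i+1)\ell_j]$, $i\in\mathbb Z$.

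Let $\varphi$ be the continuous function on $[0,1]$ with $\varphi(0)=0$ and slopes $1,0,-1,-1,0,1$ on the six consecutive intervals of length $1/6$. Then

$$\int_0^1\varphi=0,\qquad|\varphi(u)|\le\min(u,1-u),\qquad \mathrm{Leb}\{|\varphi|<\eta\}\le6\eta\quad(\eta>0).\tag{7}$$

Draw independent variables $\xi_I$, uniform on $[-1,1]$, one for each interval of $\bigcup_j\mathcal D_j$. Start from $X_0(t)=\sigma_0t$. Suppose that $X_j$ is affine on each $I\in\mathcal D_j$, with slope $\sigma_I\in(\sigma_-,\sigma_+)$. For $t\in I$, set

$$X_{j+1}(t)=X_j(t)+\xi_I\,a_j\,w_I\,\ell_j\,\varphi\Big(\frac{t-\min I}{\ell_j}\Big),\qquad w_I=\min(\sigma_I-\sigma_-,\ \sigma_+-\sigma_I).$$

Then $X_{j+1}$ is continuous, and it is affine on each interval of $\mathcal D_{j+1}$. The new slopes lie in $(\sigma_-,\sigma_+)$ and in $[\sigma_I/2,\,3\sigma_I/2]$.

The functions $X_j$ converge uniformly to a function $X$, which agrees with $X_j$ at the endpoints of $\mathcal D_j$. Thus $X$ is an increasing homeomorphism of $\mathbb R$ with difference quotients in $[\sigma_-,\sigma_+]$. We define $f$ as the conjugate of $f^*(t)=\int_0^tX$. Then $f'=X^{-1}$, $x_c=X(c)$, and $f$ is minimized at $0$. The function $f$ is $1/\sigma_+$-strongly convex, and it is $1/\sigma_-$-smooth when $\sigma_->0$.

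### 3.2 Progress made by one query

Fix a tilt $c$ that is not an endpoint of any of the intervals, and let $I_j\in\mathcal D_j$ contain $c$. We write $\xi_j,\sigma_j,w_j$ for the quantities attached to $I_j$, and $\varphi_j=\varphi((c-\min I_j)/\ell_j)$. Let $\mathcal F_j$ be generated by the seed of the method and by all the variables $\xi_I$ except $\xi_j,\xi_{j+1},\dots$

A query *enters level $j$* if its answer satisfies $f'(z)\in I_j$. Let $T_j\le\infty$ be the index of the first such query, so that $T_0\le T_1\le\cdots$. Level $j$ is *lucky* if $T_{j+1}=T_j<\infty$.

**Lemma 1 (A query rarely crosses two levels).** *Suppose that all queries have $\lambda_k\le\bar\lambda$. Then $T_j$ is $\mathcal F_j$-measurable, and*

$$\mathbb P(\text{level }j\text{ is lucky}\mid\mathcal F_j)\le\frac{2\sigma_j+\bar\lambda}{a_jN_jw_j|\varphi_j|}.\tag{8}$$

*If at least $k$ of the levels $0,\dots,n-1$ are not lucky, then*

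$$\mathrm{err}_k\ge\min_{t\in\partial I_n}|X(t)-X(c)|\ge\sigma_-|\varphi_n|\,\ell_n.\tag{9}$$

*Proof.* The variables $\xi_j,\xi_{j+1},\dots$ affect only perturbations supported in $I_j$, and each of these has integral zero. Hence $X$ and $f^*$ are $\mathcal F_j$-measurable outside the interior of $I_j$.

For a query $(x,\lambda)$, the number $t=f'(z)$ is the unique solution of

$$X(t)+\lambda(t-c)=x.\tag{10}$$

The query therefore enters level $j$ exactly when $x$ belongs to

$$J_j(\lambda)=\{X(t)+\lambda(t-c):t\in I_j\},$$

an interval with $\mathcal F_j$-measurable endpoints. If it does not enter, then $z=X(t)$ and the restriction of $f$ to a neighborhood of $z$ are determined by $f^*$ outside $I_j$. By induction on the queries, $T_j$ and the query of index $T_j$ are $\mathcal F_j$-measurable.

Suppose that this query $(x,\lambda)$ also enters level $j+1$. The interval $J_{j+1}(\lambda)$ has length at most $(2\sigma_j+\bar\lambda)\ell_{j+1}$. It contains both $x$ and

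$$X_{j+1}(c)=X_j(c)+\xi_ja_jw_j\ell_j\varphi_j.$$

Thus $\xi_j$ lies in an $\mathcal F_j$-measurable interval whose length is twice the right-hand side of (8). Since $\xi_j$ is uniform on $[-1,1]$ and independent of $\mathcal F_j$, (8) follows.

If $k$ levels below $n$ are not lucky, then $T_n>k$, so each of the first $k$ queries has $t\notin I_n$. By (10) and monotonicity, $|x-X(c)|\ge|X(t)-X(c)|$. Finally, (7) gives $\mathrm{dist}(c,\partial I_n)\ge|\varphi_n|\ell_n$. This proves (9). ∎

### 3.3 The lower bound for generic tilts

Each level costs the method about one query, provided that $N_j$ is somewhat larger than $1/a_j$. The slopes stay away from $\sigma_\pm$ provided that $\sum a_j^2<\infty$. These two requirements lead to $N_j\approx\sqrt j$.

**Proposition 1 (Lower bound for almost every tilt).** *Let $0<\mu<L$ and $d\ge1$. There is a distribution on $\mu$-strongly convex, $L$-smooth functions minimized at $0$ with the following properties. Draw $f$ from it, and draw an independent random tilt.*

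*(a) Every local method satisfies, almost surely,*

$$\limsup_{k\to\infty}\frac{\log(1/\mathrm{err}_k)}{k\log k}\le\frac12.$$

*(b) For every $\eta>0$, the probability that $\mathrm{err}_k\le k^{-(1/2+\eta)k}$ tends to $0$ as $k\to\infty$, uniformly over all local methods.*

By Fubini's theorem, every method therefore has a fixed $f$ for which (a) holds for almost every tilt.

*Proof.* Take $\sigma_-=1/L$, $\sigma_+=1/\mu$, and let $\sigma_0$ be their midpoint. With $\Lambda_j=\log(j+3)$, put

$$a_j=\frac1{2\sqrt{j+1}\,\Lambda_j},\qquad N_j=6\big\lceil\sqrt{j+1}\,\Lambda_j^6\big\rceil.$$

Then $\sum_ja_j^2<\infty$, $a_jN_j\ge\Lambda_j^5$, and

$$\log(1/\ell_n)=\big(\tfrac12+o(1)\big)\,n\log n.\tag{11}$$

In this proof, $C$ depends only on $\mu$ and $L$.

We first show that $\inf_jw_j>0$ almost surely. For fixed $c$, we have

$$\sigma_{j+1}-\sigma_-=(\sigma_j-\sigma_-)(1+\zeta_j),\qquad|\zeta_j|\le a_j,\qquad\mathbb E[\zeta_j\mid\mathcal F_j]=0.$$

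The martingale $\sum_j\zeta_j$ is bounded in $L^2$, so it converges. Since $\log(1+\zeta_j)\ge\zeta_j-a_j^2$, we get $\inf_j(\sigma_j-\sigma_-)>0$. The same argument applies to $\sigma_+-\sigma_j$.

Next we count the lucky levels. The fractional part of $c$ has a bounded density, and $1/\ell_j$ is an integer. By (7),

$$\mathbb P(|\varphi_j|<s)\le Cs\qquad(s>0).\tag{12}$$

Let $E_j$ be the event that level $j$ is lucky and $w_j\ge1/\Lambda_j$. Use (12) with $s=\Lambda_j^{-2}$, and use (8) on the complementary event. This gives $\mathbb P(E_j)\le C\Lambda_j^{-2}$. Hence $\sum_j\mathbf 1_{E_j}/(j+1)$ is almost surely finite, and Kronecker's lemma gives $\sum_{j<n}\mathbf 1_{E_j}=o(n)$.

Since $\inf_jw_j>0$, the number $S_n$ of lucky levels below $n$ is $o(n)$ almost surely. Moreover,

$$\mathbb E S_n\le\sum_{j<n}\Big(C\Lambda_j^{-2}+\mathbb P(w_j<1/\Lambda_j)\Big)=o(n),\tag{13}$$

and this bound does not depend on the method.

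Now let $n=\lceil(1+\eta)k\rceil$. If $S_n\le\eta k$ and $|\varphi_n|\ge n^{-2}$, then for large $k$, (9) and (11) give

$$\mathrm{err}_k\ge\sigma_-n^{-2}\ell_n>k^{-(1/2+\eta)k}.$$

Almost surely both conditions hold for all large $k$, the second by (12) and the Borel–Cantelli lemma. This proves (a). By (12), (13) and Markov's inequality, the probability that either condition fails tends to zero uniformly over methods. This proves (b). ∎

The same construction shows that superlinear convergence needs both a generic tilt and some smoothing. These two facts are analogues in our model of results in [17] and [18], respectively. We prove them in Appendix A.

**Proposition 2 (Linear lower bounds).**

*(a) Let $0<\mu<L$. For every local method, there are a $\mu$-strongly convex, $L$-smooth $f$, a tilt $c$ and a constant $C$ such that, almost surely, $\mathrm{err}_k\ge C^{-k}$ for all large $k$.*

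*(b) Let $\eta\in(0,1)$. For every local method with $\lambda_k\equiv0$, there are a continuously differentiable, $\mu$-strongly convex $f$ and a constant $C$ with the following property. Under a random tilt, with probability at least $1-\eta$, we have $\mathrm{err}_k\ge C^{-k}$ for all large $k$.*

## 4 Convergence and complexity analysis

We now show that Proposition 1 is sharp. In this section, $f$ is an arbitrary proper, closed, $\mu$-strongly convex function.

### 4.1 The envelope is nearly quadratic at most scales

Write the random tilt as $c=W_1$, where $W$ is a standard Brownian motion in $\mathbb R^d$. The path $W$ is used only in the analysis. Put $\theta_j=1-4^{-j}$ and $c_j=W_{\theta_j}$, and let $\mathcal G_j$ be generated by the path up to time $\theta_j$. Given $\mathcal G_j$, the tilt has the law $\gamma_j=\mathcal N(c_j,4^{-j}I)$. Define

$$M_j=\mathbb E[DY(c)\mid\mathcal G_j],\qquad R_j(t)=Y(t)-\mathbb E[Y(c)\mid\mathcal G_j]-M_j(t-c_j),$$

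$$\beta_j^2=4^j\int\|R_j\|^2\,d\gamma_j.$$

The matrix $M_j$ is symmetric with $I\preceq M_j\preceq qI$, and $R_j$ is $q$-Lipschitz.

**Lemma 2 (Square-summability across scales).** *With $\Delta_j=\mathbb E\|M_{j+1}-M_j\|_F^2$, we have*

$$\sum_{j\ge0}\Delta_j\le\frac{dq^2}4,\qquad\sum_{j\ge0}\mathbb E\beta_j^2\le\frac{dq^2}3.$$

*Proof.* Martingale increments are orthogonal, so

$$\sum_j\Delta_j\le\mathbb E\big\|DY(c)-\tfrac{q+1}2I\big\|_F^2\le dq^2/4.$$

Let $M(\theta)=\mathbb E[DY(c)\mid W_\theta]$. Itô's formula, applied to the heat extension of the Lipschitz map $Y$, gives

$$R_j(c)=\int_{\theta_j}^1\big(M(\theta)-M_j\big)\,dW_\theta.$$

For $\theta\in[\theta_i,\theta_{i+1}]$ and $i\ge j$, we have $\mathbb E\|M(\theta)-M_j\|_F^2\le\Delta_j+\dots+\Delta_i$. By the Itô isometry,

$$\mathbb E\beta_j^2\le4^j\sum_{l\ge j}(1-\theta_l)\Delta_l=\sum_{l\ge j}4^{j-l}\Delta_l.$$

Summing over $j$ gives the second bound. ∎

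We next translate this estimate into a statement about variable metric steps. The distance to the solution after one step from $x_c+v$ with the matrix $M_j$ is

$$D_j(v)=\|v-M_j\nabla F_c(x_c+v)\|.$$

We measure it over a ball, both on average and in the worst case:

$$\omega_j=2^j\operatorname*{avg}_{\|v\|\le2^{-j}}D_j(v)+\|M_{j+1}-M_j\|,\qquad \omega_j^\infty=2^j\max_{\|v\|\le2^{-j}}D_j(v)+\|M_{j+1}-M_j\|.$$

**Lemma 3 (Quality of a variable metric step).** *We have $\omega_j^\infty\le2q$ and*

$$\Big(\sum_j(\mathbb E\omega_j)^2\Big)^{1/2}\le3q^2\sqrt d,\qquad\sum_j(\mathbb E\omega_j^\infty)^{d+2}<\infty.$$

*Proof.* Fix $v$ with $\|v\|\le2^{-j}$. Put $u=M_j^{-1}v$ and $v'=Y(c+u)-Y(c)$. By (3), $\nabla F_c(x_c+v')=u$. Since $F_c$ is $1$-smooth,

$$D_j(v)\le q\|v'-v\|=q\|R_j(c+u)-R_j(c)\|.$$

The vector $u$ is $\mathcal G_j$-measurable and has norm at most $2^{-j}$. The translate of $\gamma_j$ by $u$ has a density with respect to $\gamma_j$ whose $L^2(\gamma_j)$ norm is $\exp(4^j\|u\|^2/2)\le2$. The Cauchy–Schwarz inequality thus gives

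$$\mathbb E[2^jD_j(v)\mid\mathcal G_j]\le3q\beta_j.$$

Averaging over $v$ yields $\mathbb E\omega_j\le3q(\mathbb E\beta_j^2)^{1/2}+\Delta_j^{1/2}$. The first sum is now bounded by Lemma 2.

For the maximum, take instead $u=\nabla F_c(x_c+v)$, so that $\|u\|\le\|v\|$. By (3), $D_j(v)=\|R_j(c+u)-R_j(c)\|$. Hence $S=2^j\max_{\|v\|\le2^{-j}}D_j(v)$ is at most $q$, and $\omega_j^\infty\le2q$.

Some point within distance $2^{-j}$ of $c$ satisfies $\|R_j\|\ge2^{-j}S/2$. On the ball of radius $2^{-j}S/(4q)$ around that point, we have $\|R_j\|\ge2^{-j}S/4$. Put $Z=2^j\|c-c_j\|$. Integrating over this ball gives

$$\beta_j^2\ge C^{-1}S^{d+2}\exp\big(-(Z+2)^2/2\big),$$

where $C$ depends only on $d$ and $q$. The variable $Z$ is the norm of a standard Gaussian vector and is independent of $\beta_j$. Since $\exp((Z+2)^2/(2d+4))$ is integrable, Jensen's inequality gives $\mathbb ES\le C'(\mathbb E\beta_j^2)^{1/(d+2)}$. Lemma 2 completes the proof. ∎

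### 4.2 An algorithm with the optimal rate

The exponent in Lemma 3 is independent of the dimension only for the average $\omega_j$. We therefore perturb each query at random. We also reuse each metric for many steps, so that its cost is negligible.

Let $\rho_j=2^{-j}/(d+2)$. To gain $n$ bits of accuracy, put

$$\Lambda=\lceil\log_2n\rceil,\quad m=d\Lambda,\quad b=\big\lfloor\tfrac12\log_2n-6\log_2(8dq\Lambda)\big\rfloor,\quad\nu=\frac{2^{-b}}{256\,q^2d^3}.$$

We assume that $n$ is large enough for $b\ge1$. This implies $mb\le n$. All evaluations have accuracy $\delta=\nu/(2q)$, and $g(x)$ denotes the resulting gradient estimate.

> **Algorithm 1. Randomized variable metric proximal point method**
>
> **Input:** a level $j_0\ge0$ and a point $\bar x$ with $\|\bar x-x_c\|\le\rho_{j_0}$.
>
> For $j=j_0,\ j_0+mb,\ j_0+2mb,\dots$, while $j<j_0+n$, perform the following block.
>
> 1. *Metric.* Draw $x$ uniformly in the ball $B(\bar x,d\rho_j)$. Let $A$ have the columns $(g(x+\rho_je_i)-g(x))/\rho_j$, for $i=1,\dots,d$. Set $H=A^{-1}$, or $H=I$ if $A$ is singular.
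> 2. *Steps.* Set $w=\bar x$. For $l=j,j+b,\dots,j+(m-1)b$, draw $x$ uniformly in $B(w,d\rho_l)$ and set $w=x-Hg(x)$.
> 3. *Test.* If $\|g(w)\|\le3\rho_{j+mb}/(4q)$, set $\bar x=w$. Otherwise, apply the *fallback* step $\bar x\leftarrow\bar x-g(\bar x)$ a total of $\lceil2qmb\rceil$ times.
>
> **Output:** $\bar x$.

**Proposition 3 (Complexity of Algorithm 1).** *The output always satisfies $\|\bar x-x_c\|\le2^{-n}\rho_{j_0}$. Apart from fallback steps, the algorithm makes at most*

$$\Big(1+\frac3\Lambda\Big)\Big(\frac nb+d\Lambda\Big)$$

*evaluations. Under a random tilt, the expected number of fallback steps is at most $n/\Lambda^4$.*

*Proof.* We first check that each block ends with $\|\bar x-x_c\|\le\rho_{j+mb}$. If the test is passed, this follows from $\|w-x_c\|\le\frac65q\|g(w)\|$. Otherwise, each fallback step multiplies the distance to $x_c$ by at most $1-1/q+\frac54\delta\le1-1/(2q)$, which suffices.

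There are $\lceil n/(mb)\rceil$ blocks. Each makes $m+d+2\le m(1+3/\Lambda)$ evaluations besides its fallback steps. This proves the first two claims.

Now condition on $W$ and consider the block that starts at level $j$. The $d+1$ points of step 1 are assigned level $j$, and each point of step 2 is assigned its level $l$. Given the history before it is drawn, a point of level $l$ is uniform in a ball of radius $d\rho_l$. Call the point *centered* if the center of this ball is within $2\rho_l$ of $x_c$, and *bad* if $D_l(x-x_c)>\nu2^{-l}$.

The ball of a centered point lies in $B(x_c,2^{-l})$, and the ratio of their volumes is $(1+2/d)^d\le8$. By Markov's inequality, a point is centered and bad with probability at most $8\cdot2^l\operatorname{avg}D_l/\nu$. Each level is used at most $d+2\le3d$ times. Hence, except with probability at most

$$\frac{24d}\nu\sum_{l=j}^{j+mb-1}\omega_l,\tag{14}$$

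no centered point is bad and $\sum_{l=j}^{j+mb-1}\|M_{l+1}-M_l\|\le\nu$. We show that the test is then passed.

By (5), a centered point of level $l$ that is not bad satisfies

$$\|g(x)\|\le\tfrac54\,2^{-l},\qquad\|x-x_c-M_lg(x)\|\le2\nu\,2^{-l}.\tag{15}$$

The points of step 1 are centered. Each column of $M_jA-I$ therefore has norm at most $4(d+2)\nu$, and $\|M_jA-I\|\le12d^2\nu\le1/2$. So $A$ is invertible and $H=(M_jA)^{-1}M_j$. It follows that $\|H-M_j\|\le24qd^2\nu$, and that $\|H-M_l\|\le25qd^2\nu$ throughout the block.

If the point of level $l$ in step 2 is centered, then (15) shows that the updated $w$ satisfies

$$\|w-x_c\|\le34\,qd^2\nu\,2^{-l}\le102\,qd^3\nu\,\rho_l\le\frac{\rho_{l+b}}{2q}.$$

By induction, all points of step 2 are centered. At the end of step 2 we get $\|g(w)\|\le5\rho_{j+mb}/(8q)$, so the test is passed.

A failed test costs at most $3qmb$ steps, and the blocks cover at most $2n$ levels. By (14), Lemma 3 and the Cauchy–Schwarz inequality, the expected number of fallback steps is at most

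$$3qmb\cdot\frac{24d}\nu\cdot3q^2\sqrt{2dn}\ \le\ 2^{17}q^5d^{11/2}\Lambda^2\,2^b\sqrt n\ \le\ \frac n{\Lambda^4}.$$

The last inequality uses $2^b\le\sqrt n/(8dq\Lambda)^6$. ∎

To obtain an input with $j_0=0$, we apply fallback steps from the origin until $\|g(\bar x)\|\le3\rho_0/(4q)$. This takes $O(q\log(2+dq\|x_c\|))$ evaluations.

Let $K(\varepsilon)$ be the smallest $k$ for which some local method achieves $\mathbb P(\mathrm{err}_k\le\varepsilon)\ge1/2$ under a random tilt, for every closed $\mu$-strongly convex $f$ whose minimizer lies in the unit ball.

**Corollary 1 (Optimal complexity).** *For every fixed $d$ and $q$,*

$$K(\varepsilon)=(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Moreover, a single method achieves $\mathrm{err}_k\le k^{-(1/2-o(1))k}$ almost surely, for every $f$ and almost every tilt.*

*Proof.* The lower bound on $K(\varepsilon)$ is Proposition 1(b). For the upper bound, take $n=\lceil\log_2(1/\varepsilon)\rceil$ in Proposition 3, so that $b\sim\frac12\log_2n$. Since $\|x_c\|\le1+\|c\|/\mu$, the initialization has bounded expected cost. By Markov's inequality, the initialization and the fallback steps cost at most $n/\Lambda^2$, with probability tending to one uniformly in $f$.

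For the second claim, run Algorithm 1 successively with $n=2^i$, for $i=i_0,i_0+1,\dots$, each run starting at the level reached by the previous one. Run $i$ uses more than $2^i/i^2$ fallback steps with probability at most $i^{-2}$. Almost surely, this happens for finitely many $i$.

Run $i$ gains between $2^i$ and $2^{i+1}$ levels, and it spends $(2+o(1))/i$ other evaluations per level. Thus, while the block starting at level $j$ is in progress, the number $k$ of evaluations made is at most $(2+o(1))j/\log_2j$. The first query of that block gives $\mathrm{err}_k\le2^{-j}$, and the claim follows. ∎

### 4.3 Convergence of QNing with a BFGS metric

We now return to [1, Algorithm 1], which leaves the choice of metric open. We keep its line search and its curvature pairs, and use the full BFGS update with two adjustments. The eigenvalues are clipped to the interval $[1/q,1]$, and the accuracy increases slowly:

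$$\delta_k=\tfrac15(k+1)^{-\gamma},\qquad\gamma=\frac1{2d+4}.$$

> **Algorithm 2. QNing with a safeguarded BFGS metric**
>
> Evaluate $(z_0,g_0,F_0)$ at $x_0$ with accuracy $\delta_0$, and set $B_0=I$. For $k=0,1,\dots$:
>
> 1. For $\eta=1,\frac12,\frac14,\frac18,0$ in turn, evaluate with accuracy $\delta_{k+1}$ at $x_k-(\eta B_k^{-1}+(1-\eta)I)g_k$. Accept as $(x_{k+1},z_{k+1},g_{k+1},F_{k+1})$ the first trial with $F_{k+1}\le F_k-\frac14\|g_k\|^2$.
> 2. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. If $y_k^\top s_k\le0$, set $B_{k+1}=B_k$. Otherwise, form
> $$B_k^+=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{y_k^\top s_k},$$
> and obtain $B_{k+1}$ by moving each eigenvalue of $B_k^+$ to the nearest point of $[1/q,1]$.

As in [1, Lemma 5], the trial $\eta=0$ is always accepted. Indeed, the trial point is $z_k$, and by (2), (5) and (6) its estimated value is at most $f_c(z_k)=F_k-\frac12\|g_k\|^2$.

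The acceptance test, with (5) and (6), gives

$$F_c(x_{k+1})\le F_c(x_k)-\tfrac18\|\nabla F_c(x_k)\|^2.$$

By convexity, this implies $\|s_k\|\ge\|\nabla F_c(x_k)\|/8$. Put

$$r_k=\sqrt{2q\,(F_c(x_k)-\min F_c)},\qquad\alpha=\sqrt{1-1/(4q)}.$$

Smoothness and strong convexity of $F_c$ then yield

$$r_{k+1}\le\alpha r_k,\qquad\frac{r_k}q\le\|\nabla F_c(x_k)\|\le\|x_k-x_c\|\le r_k,\qquad\frac{r_k}{8q}\le\|s_k\|\le2r_k.\tag{16}$$

We may assume that $r_k>0$ for all $k$, since otherwise the solution has been found. Let $\bar y_k=\nabla F_c(x_{k+1})-\nabla F_c(x_k)$. By (5) and (16), $\|y_k-\bar y_k\|\le20q\delta_k\|s_k\|$.

Choose $k_0$ such that $r_{k_0}\le1$ and $40q^2\delta_{k_0}\le1$. For $k\ge k_0$, both $y_k$ and $B_ks_k$ lie in the convex set

$$\mathcal V_k=\big\{v:\ v^\top s_k\ge\|s_k\|^2/(2q),\ \ \|v\|\le2\|s_k\|\big\}.$$

In particular, no update is skipped. We study the residual

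$$\chi_k=\frac{\|B_ks_k-y_k\|}{\|s_k\|}+\delta_k\le4.$$

In the next two lemmas, $C$ denotes constants that depend only on $q$.

**Lemma 4 (Decrease of the potential).** *Let $M$ be symmetric with $I\preceq M\preceq qI$, and let $\Psi(B,M)=\operatorname{tr}(MB)-\log\det(MB)-d\ge0$. For $k\ge k_0$,*

$$C^{-1}\chi_k^2\le\Psi(B_k,M)-\Psi(B_{k+1},M)+C\Big(\frac{\|M\bar y_k-s_k\|}{\|s_k\|}+\delta_k\Big)^2.$$

*Proof.* We drop the index $k$. The determinant formula $\det B^+=\det B\cdot y^\top s/s^\top Bs$ gives

$$\Psi(B^+,M)-\Psi(B,M)=\Phi(y)-\Phi(Bs),\qquad\Phi(v)=\frac{v^\top Mv}{v^\top s}-1-\log\frac{v^\top s}{s^\top M^{-1}s}.$$

Let $\hat s=M^{-1/2}s/\|M^{-1/2}s\|$, and write $M^{1/2}v/\|M^{-1/2}s\|=\lambda\hat s+v_\perp$ with $v_\perp\perp\hat s$. Then

$$\Phi(v)=\|v_\perp\|^2/\lambda+(\lambda-1-\log\lambda).$$

For $v\in\mathcal V_k$ we have $\lambda\in[1/(2q),2q]$. So $\Phi(v)$ is within a factor $C$ of $\|v_\perp\|^2+(\lambda-1)^2$, and hence of $\|Mv-s\|^2/\|s\|^2$.

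Clipping does not increase $\Psi$. Indeed, an eigenvalue $\lambda$ of $B^+$ with unit eigenvector $u$ contributes $\lambda\,u^\top Mu-\log\lambda$. This is a convex function of $\lambda$ whose minimizer lies in $[1/q,1]$. Therefore

$$\Phi(Bs)\le\Psi(B_k,M)-\Psi(B_{k+1},M)+\Phi(y).$$

The claim follows from $\|Bs-y\|\le\|MBs-s\|+\|My-s\|$ and the bound on $\|y-\bar y\|$. ∎

When the unit step is rejected, $s_k$ is generally not parallel to $B_k^{-1}g_k$, so the usual Dennis–Moré argument does not apply. We sum the secant equations along the rest of the trajectory instead.

**Lemma 5 (Small residuals force good unit steps).** *For $k\ge k_0$, let $\Theta_k=\sum_{i\ge k}\alpha^{i-k}\chi_i$. Then $r_{k+1}\le C\Theta_kr_k$, and the step $\eta=1$ is accepted whenever $\Theta_k\le1/C$.*

*Proof.* The map $v\mapsto vv^\top/(v^\top s_i)$ is $(C/\|s_i\|)$-Lipschitz on $\mathcal V_i$. Clipping is the Frobenius projection onto a convex set that contains $B_i$. Hence $\|B_{i+1}-B_i\|_F\le C\chi_i$. We also have $\|B_is_i-\bar y_i\|\le C\chi_ir_i$.

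Since $\sum_{l\ge k}s_l=x_c-x_k$ and $\sum_{l\ge k}\bar y_l=-\nabla F_c(x_k)$, (16) gives

$$\|\nabla F_c(x_k)-B_k(x_k-x_c)\|\le\sum_{l\ge k}\|B_ks_l-\bar y_l\|\le C\sum_{l\ge k}r_l\sum_{i=k}^l\chi_i\le C\Theta_kr_k.$$

The first trial point $x'=x_k-B_k^{-1}g_k$ therefore satisfies $\|x'-x_c\|\le C\Theta_kr_k$.

By (5) and (6), the estimated value at $x'$ is at most $\min F_c+\|x'-x_c\|^2$. The acceptance threshold is

$$F_k-\tfrac14\|g_k\|^2=f_c(z_k)+\tfrac14\|g_k\|^2\ge\min F_c+\tfrac14\|g_k\|^2,$$

and $\|g_k\|\ge5r_k/(6q)$. So $x'$ is accepted when $\Theta_k\le1/C$, and then $r_{k+1}\le q\|x'-x_c\|\le C\Theta_kr_k$. When $\Theta_k>1/C$, the bound follows from $r_{k+1}\le r_k$. ∎

**Proposition 4 (Generic superlinear convergence of QNing).** *For every $f$ and almost every tilt, every run of Algorithm 2 satisfies*

$$\|x_k-x_c\|\le k^{-(\gamma-o(1))k},\qquad f_c(z_k)-\min f_c\le k^{-(2\gamma-o(1))k}.$$

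*The unit step is rejected in only $o(k)$ of the first $k$ iterations.*

*Proof.* Let $0<a<2\gamma=1/(d+2)$. By Lemma 3 and Hölder's inequality, $\sum_j(j+1)^{a-1}\omega_j^\infty$ has finite expectation. Almost surely, for all such $a$,

$$\sum_{j\le n}\omega_j^\infty=O(n^{1-a}).\tag{17}$$

Almost every $c$ is thus the endpoint of a path that satisfies (17). Fix such a tilt and path. Constants may now depend on the path and on the run.

For $k\ge k_0$, let $j(k)$ be the largest integer $j$ with $r_k\le2^{-j}$. By (16), the sequence $j(k)$ is nondecreasing and takes each value at most $C$ times. Also,

$$\|M_{j(k)}\bar y_k-s_k\|\le D_{j(k)}(x_k-x_c)+D_{j(k)}(x_{k+1}-x_c)\le32q\,\omega_{j(k)}^\infty\|s_k\|.$$

For $0\prec B\preceq I$ and $M,M'\succeq I$, we have $|\Psi(B,M)-\Psi(B,M')|\le2d\|M-M'\|$. Summing Lemma 4 with $M=M_{j(k)}$, and using $\omega_j^\infty\le2q$, we get for large $K$

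$$\sum_{k_0\le k<K}\chi_k^2\le C\Big(1+\sum_{j\le j(K)}\omega_j^\infty+\sum_{k<K}\delta_k^2\Big)\le C\,j(K)^{1-a}.$$

The last step uses (17) and $K\le Cj(K)$. Since $\chi_k\le4$, we also have

$$\sum_{k_0\le k<K}\Theta_k\le C+C\Big(K\sum_{k_0\le k<K}\chi_k^2\Big)^{1/2}.\tag{18}$$

If $j(K)\ge K\log_2K$, then $r_K\le K^{-K}$. Otherwise, the average of the $\Theta_k$ in (18) is at most $CK^{-a/2}\sqrt{\log K}$. Lemma 5 and the inequality between arithmetic and geometric means then give

$$r_K\le\big(CK^{-a/2}\sqrt{\log K}\big)^{K-k_0}.$$

Letting $a$ tend to $2\gamma$ proves $r_K\le K^{-(\gamma-o(1))K}$. The two rates follow from (16) and (6).

Finally, for almost every $c$, the map $Y$ is differentiable at $c$, and $M=DY(c)$ is symmetric with $I\preceq M\preceq qI$. By (3) and (16), $\|M\bar y_k-s_k\|=o(\|s_k\|)$. Lemma 4 with this fixed $M$ gives $\sum_{k_0\le k<K}\chi_k^2=o(K)$. By (18) and Lemma 5, the number of rejected unit steps is $o(K)$. ∎

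Thus unit steps are eventually the rule, as observed in the experiments of [1], without any assumption on the Hessian of the envelope.

### 4.4 Global complexity

We now count the inner iterations in the setting of [1]. Let $f=f_0+\psi$, where $f_0$ is convex and $L$-smooth and $\psi$ is convex. Suppose that the sub-problems are solved by a method $\mathcal M$ satisfying

$$h(w_t)-\min h\le C_{\mathcal M}(1-\tau_{\mathcal M})^t\,(h(w_0)-\min h).$$

By [1, Lemma 10], one proximal gradient step from $x$ gives a starting point with $h(w_0)-\min h\le\frac{L+1}2\|\nabla F_c(x)\|^2$.

**Proposition 5 (Generic global complexity).** *For every such $f$ and almost every tilt, Algorithm 2 reaches $f_c(z_k)-\min f_c\le\varepsilon$ after at most*

$$\frac{1+o(1)}{\tau_{\mathcal M}}\,\log\frac1\varepsilon\qquad(\varepsilon\to0)$$

*iterations of $\mathcal M$ in total.*

*Proof.* Suppose that $h(z)-\min h\le\frac{\delta^2}8\|x-p(x)\|^2$. Then $\|z-p(x)\|\le\frac12\|x-p(x)\|$, so $\|z-x\|\ge\frac12\|x-p(x)\|$ and (4) holds. An evaluation with accuracy $\delta_k$ therefore costs at most

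$$\Big\lceil\frac1{\tau_{\mathcal M}}\log\frac{4C_{\mathcal M}(L+1)}{\delta_k^2}\Big\rceil=\frac{2\gamma\log(k+1)+O(1)}{\tau_{\mathcal M}}$$

iterations. By Proposition 4, the number $K$ of outer iterations satisfies $2\gamma K\log K\le(1+o(1))\log(1/\varepsilon)$, and these iterations use $(1+o(1))K$ evaluations. Multiplying the two bounds gives the result. ∎

The worst-case bound of [1, Proposition 5] has an additional factor of order $q\log(38C_{\mathcal M}(L+1))$. For generic problems, this factor disappears from the leading term. The inner loops do grow, but only logarithmically, and the faster outer loop compensates for them.

## 5 Discussions and concluding remarks

### 5.1 Discussion of convergence rates

The tilt is part of the problem. Adding a random tilt to a given objective moves its solution, so our results do not speed up a fixed worst-case instance. Proposition 2(a) shows that no method can make such instances superlinear in general.

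The results also concern high accuracy. Proposition 3 is uniform in $f$, and it applies once $\log(1/\varepsilon)$ exceeds a polynomial in $d$ and $q$. That polynomial is large, and we have not tried to reduce it. In Propositions 4 and 5, the $o(1)$ terms depend on the instance.

For the BFGS metric, our analysis is not sharp. It gives the optimal order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, but with the exponent $1/(2d+4)$ in place of $1/2$. The dependence on $d$ comes from using the maximum $\omega_j^\infty$ instead of the average $\omega_j$. We do not know whether this loss is real, and our upper bounds do not cover L-BFGS with fixed memory.

### 5.2 Concluding remarks

The rate $k^{-k/2}$ is known in quasi-Newton theory as an upper bound under a Lipschitz Hessian. We have shown that, up to a factor $k^{o(k)}$, it is the best possible rate on generic problems with no second-order assumption. Moreau smoothing is enough to reach it. By Proposition 2(b), derivatives of the unsmoothed objective are not.

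## Appendix A. Proof of Proposition 2

The indicator that level $j$ is lucky is $\mathcal F_{j+1}$-measurable. By the strong law for bounded martingale differences, the number of lucky levels below $n$ differs from the sum of their conditional probabilities by $o(n)$, almost surely. In both parts, we prove the claim for a random $f$. Fubini's theorem then provides a fixed $f$.

**Part (a).** Take $\sigma_\pm$ and $\sigma_0$ as in Proposition 1. Let $a_j=1/2$, let $N_j=N$ be a power of $6$, and let $c=1/5$.

Since $N\equiv1\pmod5$, the relative position of $c$ in every $I_j$ is $1/5$, where $\varphi$ is flat. Hence $\varphi_j=1/6$, $\sigma_j=\sigma_0$ and $w_j=w_0$ for all $j$. For $N$ large, the bound (8) is at most $1/2$. Almost surely, at least $k$ of the first $3k$ levels are then not lucky, for all large $k$. By (9),

$$\mathrm{err}_k\ge\sigma_-N^{-3k}/6.$$

**Part (b).** Take $\sigma_-=0$, $\sigma_+=1/\mu$, $\sigma_0=\eta\sigma_+/2$, $a_j=1/2$ and $N_j=48$.

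For fixed $c$, the sequence $(\sigma_j)$ is a positive martingale. By Doob's maximal inequality, it stays below $\sigma_+/2$ with probability at least $1-\eta$. On that event, $w_j=\sigma_j$ for all $j$. With $\bar\lambda=0$, the bound (8) then equals $1/2$ whenever $|\varphi_j|=1/6$.

By Borel's normal number theorem, the levels with $|\varphi_j|=1/6$ have density $1/3$ for almost every $c$. The levels that are not lucky thus have lower density at least $1/6$. For all large $k$, at least $k$ of the first $n=7k$ levels are not lucky.

By (12) and the Borel–Cantelli lemma, for large $n$ the distance from $c$ to each endpoint of $I_n$ is at least $n^{-2}\ell_n\ge2\ell_{2n}$. A whole interval of $\mathcal D_{2n}$ therefore lies between $c$ and that endpoint. Slopes decrease by at most a factor $2$ per level, so $X$ increases across this interval by at least $\sigma_02^{-2n}\ell_{2n}$. The first inequality in (9) gives

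$$\mathrm{err}_k\ge\sigma_0\,96^{-14k}.\qquad∎$$
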